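\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{microtype,booktabs,enumitem}
\usepack[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}

\title{Convex Hull Membership on the Boundary:\\
Linear Convergence without an Active Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study convex hull membership in $\mathbb{R}^m$ when the target may lie
on the boundary and the points are accessed by linear minimization.
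We first show that the Spherical Triangle Algorithm (STA) obeys a single
law on all boundary inputs: once it is off the face containing the
origin, its iterates under deepest pivots satisfy
$\frac14\leq\liminf k\norm{p_k}^2\leq\limsup k\norm{p_k}^2\leq\frac12$.
This gives a negative answer to a question of Kalantari about boundary
classes with $O(1/\varepsilon)$ convergence. The known ways to obtain
linear convergence on general polytopes with this oracle maintain an
active set of vertices. Our main result is that no active set is needed.
The Nested Triangle Algorithm (NTA) minimizes a smooth strongly convex
function over any polytope while storing $O(m)$ numbers, using
$O(\kappa m^3(D/\xi)^2\log(1/\varepsilon))$ oracle calls in expectation.
Here $\kappa$ is the condition number, $D$ the diameter, and $\xi$ the
vertex--facet distance. No interiority, strict complementarity, or access
to faces is assumed. Storing $r\leq m$ vertices divides the bound by $r$,
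which at $r=m$ recovers the Beck--Shtern bound for away steps. There is
also a deterministic version. For matching and matroid polytopes, the
method computes high-accuracy projections with polynomially many oracle
calls and a nearly linear number of bits of storage.
\end{abstract}

\section{Introduction}
Let $S\subset\mathbb{R}^m$ be a finite set with at least two points, and
let $P=\conv(S)$. Norms are Euclidean and $0<\varepsilon<1$.
A \emph{pivot call} takes $q\in\mathbb{R}^m$ and returns a point $v\in S$
minimizing $q^Tv$, with ties broken by a fixed rule. When $S$ consists of
unit vectors, spherical convex hull membership asks for either a point
$p\in P$ with $\norm p\leq\varepsilon$ or a vector having positive inner
product with all of $S$.

The Spherical Triangle Algorithm \cite{Kalantari2015,KalantariZhang2022}
keeps one point $p$, finds a pivot $v$, and moves to the point of $[p,v]$
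of least norm. It needs $O(\varepsilon^{-2})$ steps in general, and with
deepest pivots it converges linearly when the origin is interior to $P$.
The boundary is the difficult case. Kalantari \cite{Kalantari2026} found
an averaged condition on pivot depths under which $O(1/\varepsilon)$ steps
suffice, and asked for classes of boundary inputs satisfying it uniformly.
In his experiments, the only method that finished every boundary instance
was STA with Wolfe corrections on remembered pivots. This suggests two
questions. Is ordinary STA ever fast on the boundary? If not, must a fast
pivot method remember its pivots?

Both answers are negative. For the first, Theorem~\ref{thm:law}
determines the asymptotic squared residual of STA within a factor of two
on every boundary input. The constants are independent of the input and
of the dimension.

The second answer is our main result. Write
\begin{equation}\label{eq:description}
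 P=\{x\in\aff(P):\ell_i(x)\geq0\text{ for all }i\},
\end{equation}
with finitely many affine $1$-Lipschitz functions $\ell_i$, and let
$\xi>0$ satisfy
\begin{equation}\label{eq:xi}
 \ell_i(v)=0\quad\text{or}\quad\ell_i(v)\geq\xi
 \qquad\text{for every $i$ and every $v\in S$}.
\end{equation}
Every finite $S$ has such a $\xi$. When $S$ is the vertex set, the best
value is the \emph{vertex--facet distance} of $P$. The functions $\ell_i$
are used only in the analysis. Let $D$ bound the diameter of $P$, so that
$\xi\leq D$. Theorem~\ref{thm:main} minimizes a function of condition
number $\kappa$ over $P$ with
\begin{equation}\label{eq:headline}
 O\!\left(\kappa\,\frac{m^3}{r}\,\frac{D^2}{\xi^2}
 \log\frac2\varepsilon\right)
 \text{ expected pivot calls and }O(rm)\text{ stored numbers},
\end{equation}
for any integer $1\leq r\leq m$. The bound does not depend on where the
minimizer lies.

The method keeps a homothetic copy of $P$ that contains the minimizer,
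and repeatedly shrinks it toward a vertex. Weight assigned in this way is
never withdrawn, so the vertex can be forgotten. Each shrinking step must
therefore be exactly right, although it is chosen from a computation of
fixed accuracy. The gap \eqref{eq:xi} makes this possible whenever an
approximate solution puts large weight on a single vertex. We produce
such solutions by sampling a pivot and rewarding its use.

\paragraph{Relation to established methods.}
STA is the Frank--Wolfe method \cite{FrankWolfe1956} with exact line
search for $\frac12\norm p^2$. The zigzagging arguments of Canon and
Cullum \cite{CanonCullum1968} and Wolfe \cite{Wolfe1970} give error at
least $k^{-1-\eta}$ for infinitely many $k$, for each $\eta>0$; see
\cite{Pokutta2026} for a recent account. Proposition~\ref{prop:slow}
adapts that reasoning, and Theorem~\ref{thm:law} sharpens it in the
spherical setting. Predetermined steps can reduce the residual to
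$O(1/k)$ with an input-dependent constant
\cite{BlockLevin1970,WirthKerdreuxPokutta2023}.

Linear convergence on all polytopes was established by Garber and Hazan
\cite{GarberHazan2016}, Lacoste-Julien and Jaggi
\cite{LacosteJulienJaggi2015}, and Beck and Shtern \cite{BeckShtern2017};
see also \cite{PenaRodriguez2019}. The gap \eqref{eq:xi} comes from
\cite{GarberHazan2016,BeckShtern2017}. These methods, like Wolfe's
algorithm \cite{Wolfe1976}, maintain a convex decomposition of the
iterate. Even after Carath\'eodory reduction it can contain $m+1$
vertices. Garber and Meshi \cite{GarberMeshi2016} obtained linear storage
for polytopes $\{x\geq0:Ax=b\}$ with $0/1$ vertices. Bashiri and Zhang
\cite{BashiriZhang2017} extended that approach, using optimization over
the face containing the iterate and feasible step lengths computed from
the constraints. To our knowledge, \eqref{eq:headline} with $r=1$ is the
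first linear rate in linear storage for every polytope accessed only
through pivot calls.

Several ingredients have precedents. Removing one vertex at a time is the
classical algorithmic proof of Carath\'eodory's theorem \cite{GLS1988}.
Making permanent decisions from approximate solutions is the principle of
proximity scaling \cite{HochbaumShanthikumar1990}. For interior targets,
repeated rescaling of the residual appears in \cite{Mirrokni2017}.

\paragraph{Work model and organization.}
We count pivot calls, gradient evaluations, and stored numbers, excluding
the internal workspace of the oracles. Convex coefficients are written to
an output list that is never read. Corollary~\ref{cor:bits} gives a
storage bound in bits. If $S$ is an explicit array, an active set can be
kept as a list of indices, so the saving concerns sets given by an oracle.
Section~\ref{sec:sta} treats STA. Section~\ref{sec:safe} proves the
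geometric lemmas, and Section~\ref{sec:nta} presents and analyzes NTA.
Section~\ref{sec:applications} gives applications and compares guarantees,
and Section~\ref{sec:conclusions} concludes.

\section{STA on the boundary: a universal residual law}
\label{sec:sta}
In this section $S$ consists of unit vectors, $0\in P$, and $F$ is the
smallest face of $P$ containing the origin. We assume that the input is a
\emph{boundary input}, meaning $F\neq P$, and that $p_0\in P\setminus F$.
The barycenter of $S$ is such a starting point. A trajectory that never
leaves $F$ is simply a trajectory for $S\cap F$, whose hull has the origin
in its relative interior.

Choose a unit vector $h$ and $\phi>0$ such that $h^Tv=0$ on $F$ and
$h^Tv\geq\phi$ on $S\setminus F$. Then $h^Tp_0>0$.

\subsection{Rescaled iterates}
Consider any sequence
\begin{equation}\label{eq:segment}
 p_{k+1}=(1-t_k)p_k+t_kv_k,\qquad v_k\in S,\quad 0\leq t_k<1.
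\end{equation}
Put $\delta_k=\norm{p_k}$, $\pi_k=\prod_{j<k}(1-t_j)$,
$w_k=p_k/\pi_k$, and $R_k=\norm{w_k}$. With $\alpha_k=t_k/\pi_{k+1}$,
\begin{equation}\label{eq:rescaled}
 w_{k+1}=w_k+\alpha_kv_k,\qquad R_k\geq h^Tw_k\geq h^Tp_0>0.
\end{equation}
In particular, no iterate is zero.

STA takes a \emph{strict pivot}, one whose depth
$s_k=-p_k^Tv_k/\delta_k$ is nonnegative. A \emph{deepest pivot} maximizes
this depth. By \cite[Lemma~2.1]{Kalantari2026},
\begin{equation}\label{eq:sta}
 t_k=\frac{\delta_k(\delta_k+s_k)}{1+\delta_k^2+2\delta_ks_k},\qquad
 \frac1{\delta_{k+1}^2}-\frac1{\delta_k^2}
 =\frac{(1+s_k/\delta_k)^2}{1-s_k^2}.
\end{equation}
Here $s_k<1$ because $p_{k+1}\neq0$. Thus $\delta_k$ decreases to zero.
Substitution, together with
$R_{k+1}^2=R_k^2-2\alpha_kR_ks_k+\alpha_k^2$, gives
\begin{equation}\label{eq:radius}
 \alpha_k=R_k\frac{\delta_k+s_k}{1+\delta_ks_k},\qquad
 \frac{R_{k+1}^2}{R_k^2}
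 =1-s_k^2+\delta_k^2\left(\frac{1-s_k^2}{1+\delta_ks_k}\right)^2
 \leq1-s_k^2+\delta_k^2.
\end{equation}

\begin{proposition}[Limits of segment updates]\label{prop:slow}
Every sequence \eqref{eq:segment} has $\sum_k\delta_k=\infty$.
For STA with any choice of strict pivots, $\sum_k\delta_k^2=\infty$.
\end{proposition}
\begin{proof}
If either series converges, then $\delta_k\to0$. Since
$\delta_k\geq\pi_kh^Tp_0$, this forces $\sum_kt_k=\infty$.
In the first case this contradicts
$t_k(1-\delta_k)\leq\norm{p_{k+1}-p_k}\leq\delta_k+\delta_{k+1}$.
In the second, \eqref{eq:radius} gives
$\log(R_{k+1}^2/R_k^2)\leq\delta_k^2-s_k^2$. Since $R_k$ is bounded away
from zero, $\sum_ks_k^2<\infty$. Then $t_k\leq\delta_k(\delta_k+s_k)$ is
summable, again a contradiction.
\end{proof}

The averaged condition of \cite[Theorem~3.2]{Kalantari2026} implies
$\delta_k=O(1/k)$. It therefore fails on every trajectory considered
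here, whatever the pivot rule. The first assertion also shows that no
choice of step lengths below one makes \eqref{eq:segment} converge
linearly.

\subsection{The residual under deepest pivots}
\begin{theorem}[Universal boundary law]\label{thm:law}
On every boundary input and from every $p_0\in P\setminus F$, STA with
deepest pivots satisfies
\[
 \frac14\leq\liminf_{k\to\infty}k\delta_k^2
 \leq\limsup_{k\to\infty}k\delta_k^2\leq\frac12.
\]
\end{theorem}
\begin{proof}
Implied constants in this proof may depend on $S$ and $p_0$.

\emph{The depths are $O(\delta_k)$.}
Let $N=\{z:z^Tv\geq0\text{ for all }v\in S\}$ and
$\sigma_k=\dist(w_k,N)/R_k$. Since $R_ks_k=\max_{v\in S}(-w_k^Tv)$,
\[
 \rho\sigma_k\leq s_k\leq\sigma_k
\]
for a constant $\rho\in(0,1]$. The left inequality is Hoffman's bound
\cite{Hoffman1952}: the distance to a nonempty polyhedron is at most a
constant times the largest constraint violation. The right one uses
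$\norm v=1$.

The projection of $w_k$ onto the cone $N$ has norm
\[
 M_k=\max\{z^Tw_k:z\in N,\ \norm z\leq1\}=R_k\sqrt{1-\sigma_k^2}.
\]
By \eqref{eq:rescaled}, $M_k$ is nondecreasing, and it is positive because
$h\in N$. Set $\chi_k=R_k^2/M_k^2-1$, so that
$(1+\chi_k)\sigma_k^2=\chi_k$. From \eqref{eq:radius},
$1+\chi_{k+1}\leq(1+\chi_k)(1-\rho^2\sigma_k^2+\delta_k^2)$. Hence, for
large $k$,
\begin{equation}\label{eq:chi}
 \chi_{k+1}\leq(1-\rho^2/2)\chi_k+\delta_k^2.
\end{equation}
It follows that $\chi_k\to0$, so $s_k\to0$, and then
$\delta_k/\delta_{k+1}\to1$ by \eqref{eq:sta}. Dividing \eqref{eq:chi} by
$\delta_{k+1}^2$ now shows that $\chi_k/\delta_k^2$ is bounded. Therefore
\begin{equation}\label{eq:shallow}
 s_k\leq\sigma_k=O(\delta_k),\qquad \alpha_k=O(\delta_kR_k).
\end{equation}

\emph{The radii $R_k$ converge.}
Let $U$ be the linear span of $F$, and write $w_k=e_k+y_k$ with $e_k\in U$
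and $y_k\perp U$. The origin is a combination of all points of $S\cap F$
with positive coefficients, so $N\subseteq U^\perp$. Thus
$\norm{e_k}\leq\sigma_kR_k=O(\delta_kR_k)$, and $H_k=\norm{y_k}$ satisfies
$H_k/R_k\to1$.

If $v_k\in F$, then $y_{k+1}=y_k$. Otherwise
$y_k^Tv_k=w_k^Tv_k-e_k^Tv_k\leq\norm{e_k}$, and so
\[
 H_{k+1}^2-H_k^2\leq2\alpha_k\norm{e_k}+\alpha_k^2
 =O(\alpha_k\delta_kR_k).
\]
For large $k$ this gives $H_{k+1}-H_k\leq C\delta_k\alpha_k$ with a fixed
$C$. Let $A_k$ be the sum of the $\alpha_j$ with $j<k$ and $v_j\notin F$.
As $h\perp U$, we have $\phi A_k\leq h^Tw_k\leq H_k$. For large $j$ and
all $k\geq j$, it follows that
\[
 H_k\leq H_j+C\delta_jA_k\leq H_j+(C\delta_j/\phi)H_k.
\]
Fixing $j$ with $C\delta_j\leq\phi/2$ shows that $H_k$, and hence $A_k$,
is bounded. The increments of $y_k$ are therefore absolutely summable.
So $H_k$ and $R_k$ have a common finite limit, which is positive by
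\eqref{eq:rescaled}.

\emph{Averaging.}
The ratios $\theta_k=s_k/\delta_k$ are bounded by \eqref{eq:shallow}.
Equations~\eqref{eq:sta} and~\eqref{eq:radius} become
\[
 \delta_{k+1}^{-2}-\delta_k^{-2}=(1+\theta_k)^2+o(1),\qquad
 \log\frac{R_{k+1}^2}{R_k^2}=\delta_k^2(1-\theta_k^2)+O(\delta_k^4).
\]
The first gives $\delta_k^{-2}=\Theta(k)$. The second then shows that
$\sum_k\delta_k^2(1-\theta_k^2)$ converges. Kronecker's lemma, with the
increasing weights $\delta_k^{-2}$, yields
$\frac1k\sum_{j<k}\theta_j^2\to1$. Consequently
\[
 \frac1{k\delta_k^2}=2+\frac2k\sum_{j<k}\theta_j+o(1).
\]
By Cauchy--Schwarz, $\frac1k\sum_{j<k}\theta_j$ lies between $0$ and
$1+o(1)$, which proves the theorem.
\end{proof}

The three-point example in \cite[Section~2.1]{Kalantari2026} attains the
constant $1/4$.

\section{Safe weights: certification and sampling}
\label{sec:safe}
From now on $S$ is any finite set satisfying
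\eqref{eq:description}--\eqref{eq:xi}. Let $c_1,\ldots,c_r\in S$, with
repetitions allowed. Nonnegative weights $t_1,\ldots,t_r$ with sum less
than one are \emph{safe} for a point $z\in P$ if
\[
 z\in\sum_jt_jc_j+\Bigl(1-\sum_jt_j\Bigr)P.
\]
That is, they can be completed to a convex representation of $z$.

\begin{lemma}[Safety criterion]\label{lem:criterion}
The weights $t_j$ are safe for $z\in P$ if and only if
$\ell_i(z)\geq\sum_jt_j\ell_i(c_j)$ for every $i$. In particular,
decreasing the weights preserves safety.
\end{lemma}
\begin{proof}
Put $T=\sum_jt_j$. The point $z'=(z-\sum_jt_jc_j)/(1-T)$ is an affine
combination of points of $P$. Hence $z'\in\aff(P)$ and
$(1-T)\ell_i(z')=\ell_i(z)-\sum_jt_j\ell_i(c_j)$. Now apply
\eqref{eq:description}.
\end{proof}

\begin{lemma}[Exact safety from an approximate point]\label{lem:transfer}
Let $z,u\in P$ and $\norm{z-u}\leq t\xi$. If weight $2t$ on each of
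$c_1,\ldots,c_r$ is safe for $z$, then weight $t$ on each is safe for $u$.
\end{lemma}
\begin{proof}
Fix $i$ and put $\Sigma=\sum_j\ell_i(c_j)$. If $\Sigma=0$, then
$\ell_i(u)\geq t\Sigma$ because $u\in P$. Otherwise $\Sigma\geq\xi$ by
\eqref{eq:xi}, and
\[
 \ell_i(u)\geq\ell_i(z)-t\xi\geq2t\Sigma-t\xi\geq t\Sigma.
\]
Lemma~\ref{lem:criterion} completes the proof.
\end{proof}

Lemma~\ref{lem:transfer} cannot be applied directly to the coefficients of
a Frank--Wolfe iterate. After $K$ steps these may all be of order $1/K$,
while the distance to the minimizer is of order $1/\sqrt K$. The next
lemma shows that a sampled pivot can typically carry weight of order
$1/m$, however small its original coefficient.

We use the following case of the Vapnik--Chervonenkis theorem
\cite{VapnikChervonenkis1971}. There is an absolute constant $C_0$, which
we take to be a positive even integer, with this property: for $C_0m$
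independent samples from any distribution on $\mathbb{R}^m$, with
probability at least $1/2$ the empirical frequency of every closed
halfspace is within $1/4$ of its probability. Set
\begin{equation}\label{eq:tau}
 b=C_0m,\qquad \tau=\frac1{2b}.
\end{equation}

\begin{lemma}[Sampled pivots can carry large weights]\label{lem:sample}
Let $1\leq r\leq b$, and let $c_1,\ldots,c_r$ be independent samples from
a distribution on $S$ with mean $y$. Define
\[
 W(c_1,\ldots,c_r)=\max\Bigl\{\sum_j\omega_j:\ \omega\in[0,1]^r,\
 \text{the weights $\tau\omega_j$ are safe for $y$}\Bigr\}.
\]
Then $\E\,W(c_1,\ldots,c_r)\geq r/4$.
\end{lemma}
\begin{proof}
First let $r=b$, and suppose the sample has the halfspace property stated
above. Put $\Omega=\{\omega\in[0,1]^b:\sum_j\omega_j=b/2\}$.
Let $\ell$ be a convex combination of the $\ell_i$. It is nonnegative on
$S$ and has mean $\ell(y)$. By Markov's inequality, the set
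$\{x:\ell(x)\leq4\ell(y)\}$ has probability at least $3/4$; if
$\ell(y)=0$, it has probability one. This set is a closed halfspace or all
of $\mathbb{R}^m$, so it contains at least $b/2$ samples. The indicator
vector $\omega\in\Omega$ of $b/2$ of them satisfies
\[
 \ell(y)-\tau\sum_j\omega_j\ell(c_j)
 \geq\ell(y)-\tau\cdot\frac b2\cdot4\ell(y)=0.
\]
The left side is affine in $\omega$ and linear in the coefficients of
$\ell$. By the minimax theorem, a single $\omega\in\Omega$ makes it
nonnegative for every $\ell_i$. Lemma~\ref{lem:criterion} gives
$W\geq b/2$. The halfspace property has probability at least $1/2$, so
$\E\,W(c_1,\ldots,c_b)\geq b/4$.

For $r<b$, draw $b$ samples and take an optimal $\omega$ for them. Its
restriction to any $r$ indices remains feasible. Averaging over all sets
of $r$ indices gives
$\E\,W(c_1,\ldots,c_r)\geq(r/b)\,\E\,W(c_1,\ldots,c_b)\geq r/4$.
\end{proof}

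\section{The Nested Triangle Algorithm}
\label{sec:nta}
Let $f$ be differentiable and satisfy
\begin{equation}\label{eq:f}
 \tfrac\mu2\norm{x'-x}^2\leq f(x')-f(x)-\nabla f(x)^T(x'-x)
 \leq\tfrac L2\norm{x'-x}^2,\qquad x,x'\in P,
\end{equation}
with $\mu>0$. Put $\kappa=L/\mu$, and let $x^*$ minimize $f$ on $P$.

\subsection{Algorithm}
The only subroutine is a run of segment steps with predetermined lengths.
Let $\psi$ be convex and differentiable on a polytope $Q$, with
\[
 \psi(z+t(z'-z))\leq\psi(z)+t\nabla\psi(z)^T(z'-z)+\tfrac12Ct^2,
 \qquad z,z'\in Q,\quad t\in[0,1].
\]
From any $z_0\in Q$, let $z_k'$ minimize $\nabla\psi(z_k)^Tz$ over $Q$,
and set $z_{k+1}=z_k+\frac2{k+2}(z_k'-z_k)$. For $K\geq1$, the standard
Frank--Wolfe estimate \cite[Theorem~1]{Jaggi2013} and induction give
\begin{equation}\label{eq:fw}
 \psi(z_K)-\min_Q\psi\leq\frac{2C}{K+2},\qquad
 z_K=\sum_{k=0}^{K-1}\lambda_kz_k',\qquad
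 \lambda_k=\frac{2(k+1)}{K(K+1)}.
\end{equation}

Fix $1\leq r\leq m$. With $\tau$ from \eqref{eq:tau}, set
\begin{equation}\label{eq:parameters}
 \gamma=2^{-17}\tau^2\xi^2,\qquad
 K=\left\lceil\frac{2\kappa D^2}{\gamma}\right\rceil,\qquad
 \nu=\frac{32\gamma}{r}.
\end{equation}
The state of NTA is a pair $(a,\beta)$, where $0<\beta\leq1$ and $a$ is a
nonnegative combination of points of $S$ with total weight $1-\beta$. Only
the vector $a$ is kept, not its terms. The \emph{window} $a+\beta P$ is
contained in $P$. The objective in window coordinates is
\[
 g(y)=\frac{f(a+\beta y)}{\mu\beta^2},\qquad y\in P.
\]
For every window, $g$ satisfies \eqref{eq:f} with constants $1$ and
$\kappa$. Its gradient may be very large, but \eqref{eq:fw} does not
depend on the size of the gradient.

Initialize $a=0$ and $\beta=1$. While $\beta>\varepsilon$, perform the
following \emph{round}.
\begin{enumerate}
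\item \emph{Search.} Draw $r$ independent indices from the distribution
$(\lambda_k)$. Take $K$ segment steps for $g$ on $P$, ending at a point
$y$. Keep only the pivots $c_1,\ldots,c_r$ returned at the drawn indices.
\item \emph{Weigh.} Take $K$ segment steps for
\[
 \psi(z,\omega)=g(z)-\nu\sum_j\omega_j
\]
on the set
\[
 Q=\{(z,\omega)\in P\times[0,1]^r:\
 \text{the weights $\tau\omega_j$ on $c_j$ are safe for $z$}\},
\]
starting with $\omega=0$ and ending at $(\hat z,\hat\omega)$.
\item \emph{Commit.} Let $J=\{j:\hat\omega_j\geq1/16\}$, and let $t$ be
the largest integer power of two not exceeding $\beta\tau/32$. Write the
pairs $(c_j,t)$, $j\in J$, to the output list, and update
\[
 a\leftarrow a+t\sum_{j\in J}c_j,\qquad \beta\leftarrow\beta-t|J|.
\]
\end{enumerate}
When $\beta\leq\varepsilon$, take $K$ segment steps for $g$ on $P$, ending
at $y$, and return $x=a+\beta y$. The pivots of this last run are written
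to the list with weights $\beta\lambda_k$.

\paragraph{Implementation of the weighing step.}
By Lemma~\ref{lem:criterion}, $Q$ is a polytope. Linear minimization over
it takes one pivot call. Given $q=\nabla g(z)$, obtain a pivot $v$ for $q$.
For fixed $\omega'$, the best choice of the first component is
$z'=v+\tau\sum_j\omega_j'(c_j-v)$, and then
\[
 q^Tz'-\nu\sum_j\omega_j'
 =q^Tv+\sum_j\omega_j'\bigl(\tau q^T(c_j-v)-\nu\bigr).
\]
So set $\omega_j'=1$ if $\tau q^T(c_j-v)<\nu$, and $\omega_j'=0$
otherwise. Since $\psi$ is linear in $\omega$ and first components lie in
$P$, both runs admit $C=\kappa D^2$ in \eqref{eq:fw}. Each therefore ends
within $\gamma$ of its optimal value.

\subsection{Convergence and complexity}
\begin{lemma}[One round]\label{lem:round}
Suppose $x^*\in a+\beta P$ at the start of a round. Then $x^*$ lies in the
new window for every outcome of the sampling. Moreover, conditional on the
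state at the start of the round, $\E|J|\geq r/8$.
\end{lemma}
\begin{proof}
The point $u=(x^*-a)/\beta$ belongs to $P$ and minimizes $g$ there. Strong
convexity gives $g(z)-g(u)\geq\frac12\norm{z-u}^2$ for all $z\in P$.

Because $(u,0)\in Q$, we have $\psi(\hat z,\hat\omega)\leq g(u)+\gamma$.
Thus $g(\hat z)-g(u)\leq\gamma+\nu r=33\gamma$, and
\[
 \norm{\hat z-u}\leq\sqrt{66\gamma}\leq\frac{\tau\xi}{32}.
\]
The weights $\tau\hat\omega_j$ are safe for $\hat z$. Hence so is weight
$\tau/16$ on each $c_j$ with $j\in J$. By Lemma~\ref{lem:transfer}, weight
$\tau/32$ on each of these points is safe for $u$, and so is the weight
$t/\beta\leq\tau/32$. Therefore
\[
 x^*=a+\beta u\in a+t\sum_{j\in J}c_j+(\beta-t|J|)P,
\]
which is the new window.

For the second assertion, the search trajectory does not depend on the
drawn indices. By \eqref{eq:fw}, the $c_j$ are thus independent samples
from a distribution on $S$ with mean $y$. Let $W=W(c_1,\ldots,c_r)$ be as
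in Lemma~\ref{lem:sample}. Some $(y,\omega)\in Q$ has $\sum_j\omega_j=W$,
and $g(y)\leq g(u)+\gamma$. Hence
\[
 g(u)-\nu\sum_j\hat\omega_j\leq\psi(\hat z,\hat\omega)
 \leq g(y)-\nu W+\gamma\leq g(u)+2\gamma-\nu W.
\]
It follows that $\sum_j\hat\omega_j\geq W-2\gamma/\nu=W-r/16$. By the
definition of $J$, also $\sum_j\hat\omega_j\leq|J|+r/16$. Therefore
$|J|\geq W-r/8$, and Lemma~\ref{lem:sample} gives $\E|J|\geq r/8$.
\end{proof}

\begin{theorem}[Linear convergence without an active set]\label{thm:main}
Let $S$ be any finite set satisfying
\eqref{eq:description}--\eqref{eq:xi}, let $f$ satisfy \eqref{eq:f}, and
let $1\leq r\leq m$. NTA terminates almost surely, and its output $x\in P$
always satisfies
\[
 f(x)-f(x^*)\leq\tfrac12\mu D^2\varepsilon^2,\qquad
 \norm{x-x^*}\leq D\varepsilon.
\]
The expected number of pivot calls and gradient evaluations is
\[
 O\!\left(\kappa\,\frac{m^3}{r}\,\frac{D^2}{\xi^2}
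 \log\frac2\varepsilon\right).
\]
The algorithm stores $O(rm)$ numbers and performs $O(rm)$ arithmetic
operations per call.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:round} and induction, every window contains $x^*$.
The final run therefore gives
$f(x)-f(x^*)\leq\mu\beta^2\gamma\leq\frac12\mu D^2\varepsilon^2$.
The distance bound follows from strong convexity.

Let $T\leq\infty$ be the number of rounds, and let $J_n$ be the set chosen
in round $n$. Since $t>\beta\tau/64$, that round multiplies $\beta$ by at
most $\exp(-\tau|J_n|/64)$. A round starts only when $\beta>\varepsilon$,
and $|J_n|\leq r$. Thus, on every execution,
\[
 \sum_{n\leq T}|J_n|\leq\frac{64}\tau\log\frac1\varepsilon+r.
\]
The event $\{T\geq n\}$ is determined before round $n$. By
Lemma~\ref{lem:round}, the left side has expectation at least
$(r/8)\sum_n\Pr(T\geq n)=(r/8)\,\E T$. Hence
\begin{equation}\label{eq:rounds}
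 \E T\leq8+\frac{512}{\tau r}\log\frac1\varepsilon
 =O\!\left(\frac mr\log\frac2\varepsilon\right).
\end{equation}
A round makes $2K=O(\kappa m^2D^2/\xi^2)$ calls, which proves the stated
count. Besides $c_1,\ldots,c_r$, the algorithm holds a fixed number of
vectors in $\mathbb{R}^m$ and $O(r)$ scalars. The most expensive operation
between calls is the linear minimization over $Q$, which costs $O(rm)$.
\end{proof}

\begin{corollary}[Deterministic version]\label{cor:deterministic}
The accuracy in Theorem~\ref{thm:main} can be reached deterministically
with $O(m)$ stored numbers and
$O(\kappa^2m^5(D/\xi)^4\log(2/\varepsilon))$ calls.
\end{corollary}
\begin{proof}
Take $r=1$. After each pivot call of the search, pause and run the
weighing step with that pivot as $c_1$. Commit and end the round as soon
as $J\neq\varnothing$. The weighing step depends only on $c_1$ and the
window. Since $\E|J|>0$ for a randomly chosen pivot of the full search,
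some pivot succeeds. A round thus makes at most $K(K+1)$ calls and
multiplies $\beta$ by at most $1-\tau/64$. Lemma~\ref{lem:round} again
keeps $x^*$ in the window.
\end{proof}

\section{Membership, projection, and exact decomposition}
\label{sec:applications}

\subsection{Approximation or separation}
For spherical membership, the algorithm need not know $\xi$.

\begin{corollary}\label{cor:membership}
Let $S$ be a finite set of unit vectors with vertex--facet distance $\xi$.
A point of $P$ of norm at most $\varepsilon$, or a strict separator, can
be found with $O(m)$ stored numbers and
$O(m^3\xi^{-2}\log(2/\varepsilon))$ expected pivot calls, without
knowledge of $\xi$.
\end{corollary}
\begin{proof}
Use $f(p)=\frac12\norm p^2$, $D=2$, $r=1$, and tolerance
$\varepsilon^2/16$. With a valid value of $\xi$, the output $p$ is within
$\varepsilon^2/8$ of the minimum-norm point $p^*$. If
$\norm p>\varepsilon$, then $\norm{p^*}>\varepsilon/2$, and for every
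$v\in S$,
\[
 p^Tv\geq(p^*)^Tv-\varepsilon^2/8\geq\norm{p^*}^2-\varepsilon^2/8>0.
\]
Either outcome can be verified with at most one further pivot call.

Now try the values $2^{-i}$, $i=0,1,\ldots$, in place of $\xi$, until an
answer is verified. Windows stay inside $P$ for any value tried. Abandon a
trial when its number of rounds exceeds sixteen times the bound
\eqref{eq:rounds}, which does not involve $\xi$. Trial $i$ makes
$O(4^im^3\log(2/\varepsilon))$ calls. Once $2^{-i}\leq\xi$, each trial
fails with probability at most $1/16$, by Markov's inequality. Summing the
resulting geometric series proves the bound.
\end{proof}

Thus every class of inputs with $\xi$ bounded below, boundary inputs
included, has a uniform linear rate in each dimension with the same order
of storage as STA.

\subsection{Storage in bits and exact sampling}
The saving in storage does not rely on long numbers.

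\begin{corollary}[Combinatorial polytopes]\label{cor:bits}
Let $S\subseteq\{0,1\}^m$. Suppose $P$ is defined within its affine hull by
inequalities with coefficients in $\{0,\pm1\}$ and integer right-hand
sides. Let $z\in2^{-B}\mathbb{Z}^m$ have entries of absolute value at most
$2^B$. Then a point of $P$ within distance $\varepsilon$ of the projection
of $z$ onto $P$ can be computed with $O(m^5\log(2m/\varepsilon))$ expected
pivot calls and $O(m(B+\log(2m/\varepsilon)))$ bits of storage.
\end{corollary}
\begin{proof}
Positive slacks at points of $S$ are at least one, and the constraint
normals have norm at most $\sqrt m$. So we may take
$D=\lceil\sqrt m\,\rceil$ and $\xi=1/D$. Apply Theorem~\ref{thm:main} with
$f(x)=\frac12\norm{x-z}^2$, $r=1$, and tolerance $\varepsilon/D$.

Every committed weight is a power of two greater than
$\varepsilon\tau/(64D)$. The entries of $a$ and the number $\beta$ lie in
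$[0,1]$ and are multiples of the smallest such weight. By \eqref{eq:fw},
the $k$th iterate of either run has entries in $[0,1]$ with denominator
dividing $2bk(k+1)$, where $k\leq K=O(m^4)$. The numbers $\tau$ and $\nu$
are rationals of $O(\log 2m)$ bits. Finally,
$\nabla g(y)=(a+\beta y-z)/\beta$. All operations can therefore be done
exactly on rationals of $O(B+\log(2m/\varepsilon))$ bits.
\end{proof}

The hypothesis covers matching polytopes of general graphs, spanning tree
polytopes, and matroid and matroid intersection polytopes.

\begin{corollary}[Sampling with an exact mean]\label{cor:sampling}
Let $S$ be any finite set satisfying
\eqref{eq:description}--\eqref{eq:xi}. Given $z\in P$, one can produce a
random $v\in S$ with $\E v=z$ exactly, using $O(m)$ stored numbers and
$O(m^3D^2/\xi^2)$ expected pivot calls.
\end{corollary}
\begin{proof}
Run NTA with $r=1$ on $\frac12\norm{x-z}^2$, without a stopping rule.
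Almost surely $\beta\to0$, and always $z\in a+\beta P$. The committed pairs
thus form a convex representation of $z$ with countably many terms. Draw
$\theta$ uniformly from $(0,1)$, independently of the run, and return the
point whose commitment first makes $\beta\leq\theta$. Conditional on the
run, each term is selected with probability equal to its weight. The cost
follows from \eqref{eq:rounds} and $\E\log(1/\theta)=1$.
\end{proof}

\subsection{Comparison of complexity guarantees}
Table~\ref{tab:guarantees} lists methods that apply to every polytope
using only pivot calls and gradients. With $r=m$, NTA has the same order
of calls and storage as the Beck--Shtern bound. With $r=1$, it saves a
factor $m$ in storage and spends a factor $m$ more calls. The facial
distance $\Phi$ of \cite{PenaRodriguez2019} satisfies $\Phi\leq\xi$
\cite{RademacherShu2022}, so our bounds remain valid with $\Phi$ in place
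of $\xi$. The active-set bound in terms of $\Phi$ can nevertheless be
considerably smaller than any of the bounds in terms of $\xi$.

\begin{table}[htbp]
\centering\small
\caption{Orders of pivot calls and storage for
$\norm{x-x^*}\leq D\varepsilon$. For the active-set methods, dependence of
the logarithm on the initial error is suppressed. The bounds for
randomized NTA hold in expectation.}
\label{tab:guarantees}
\begin{tabular}{lll}
\toprule
Method & Pivot calls & Storage\\
\midrule
Frank--Wolfe, STA & $\kappa/\varepsilon^2$ & $m$\\
Away steps \cite{LacosteJulienJaggi2015,PenaRodriguez2019}
 & $\kappa(D/\Phi)^2\log(1/\varepsilon)$ & full active set\\
Away steps with reduction \cite{BeckShtern2017}
 & $\kappa m^2(D/\xi)^2\log(1/\varepsilon)$ & $m^2$\\
NTA with $r$ stored pivots
 & $\kappa m^3r^{-1}(D/\xi)^2\log(1/\varepsilon)$ & $rm$\\
NTA with $r=1$ & $\kappa m^3(D/\xi)^2\log(1/\varepsilon)$ & $m$\\
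Deterministic NTA & $\kappa^2m^5(D/\xi)^4\log(1/\varepsilon)$ & $m$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and practical guidance}
\label{sec:conclusions}
Once it is off the face containing the origin, STA with deepest pivots
needs between $(\frac14-o(1))\varepsilon^{-2}$ and
$(\frac12+o(1))\varepsilon^{-2}$ steps on every boundary input. Its
slowness comes from weight placed on the wrong points, which active-set
methods later remove. NTA instead certifies each weight before assigning
it. This gives linear convergence on every polytope while remembering a
single pivot.

The result is a complexity guarantee. The constants in
\eqref{eq:parameters} are large, and we have made no computational tests.
When an active set fits in memory, away steps or Wolfe corrections remain
the natural choice. We do not know whether the extra factor $m$ at $r=1$
is necessary. Our bounds are also polynomial in $D/\xi$, which can be
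exponentially large. They therefore do not settle the general question of
memory versus oracle calls in convex optimization
\cite{WoodworthSrebro2019}; recent lower bounds for feasibility problems
appear in \cite{YuBlanchard2026}.

\end{document}
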